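\documentclass[envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[right=3cm,left=3cm]{geometry}

\newcommand{\qe}{\hfill$\dashv$}
\newcommand{\JL}{\ensuremath{\mathsf{JL}}}
\newcommand{\ML}{\ensuremath{\mathsf{ML}}}
\newcommand{\MLJL}{\ensuremath{\mathsf{MLJL}}}
\newcommand{\LP}{\ensuremath{\mathsf{LP}}}
\newcommand{\SLP}{\ensuremath{\mathsf{S4LP}}}
\newcommand{\SLPN}{\ensuremath{\mathsf{S4LPN}}}
\newcommand{\CS}{\ensuremath{\mathsf{CS}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Acc}{\mathit{Acc}}

\begin{document}

\title{Failure of Realization for S4LP and the Modal-Justification Logics of the Modal Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Modal-justification logics, such as \SLP, contain both a modal operator and justification terms. A realization of a formula replaces each occurrence of the modal operator by a term and changes nothing else. We give a formula that is a theorem of all 24 modal-justification logics of the modal cube, and of \SLPN, but has no provable realization in any of the 24 justification logics, whatever the constant specification. For formulas without justification constants, and for axiomatically appropriate schematic constant specifications, we characterize realizability semantically and show that it is decidable for each of the 24 logics. Under the same assumptions, a theorem of \SLP{} is realizable in \LP{} whenever at most one boxed formula occurs in the scope of terms. The counterexample has two. Finally, if constants are allowed in formulas, and the constant specification in addition reserves a constant for each of four standard axiom schemes, then it is undecidable whether a given theorem of \SLP{} is realizable in \LP.
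\end{abstract}

\section{Introduction}

Artemov's Logic of Proofs \LP{} \cite{A01} has assertions $t:A$, read ``$t$ is a justification of $A$'', where modal logic has $\Box A$. Its link with modal logic is the \emph{Realization Theorem}: the boxes of any theorem of {\sf S4} can be replaced by terms so that the result is a theorem of \LP. The theorem is now known for all 15 logics of the modal cube and their 24 justification counterparts \cite{BGK10,GK12,G14}.

Artemov and Nogina \cite{AN04,AN05} put the two kinds of assertion into one language, and obtained the logics \SLP{} and \SLPN. Kuznets and Studer \cite{KS12} and Ghari \cite{G14} extended this construction, so that each of the 24 justification logics \JL{} has a \emph{modal-justification logic} \MLJL. A formula of \MLJL{} can be viewed as a modal formula that has been partly realized. The question whether the realization of a theorem can always be finished goes back to Artemov and Nogina.

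Fitting \cite{F08} studied a local, semantic form of realizability for \SLP. Kuznets \cite{K10} observed that realizations of \SLP{} cannot always be normal, that is, negative boxes cannot always be given distinct variables. In \cite[Section 10.3]{G14} it is reported, with reference to \cite{G12}, that the theorems of \SLP{} are realizable in \LP{} and those of \SLPN{} in {\sf JT45}. We show that this statement is false if it is read as applying to all theorems, with the usual notion of realization. We then determine what holds in its place.

\begin{enumerate}
\item There is one formula, provable in every \MLJL{} and in \SLPN, that is realizable in none of the 24 justification logics, for any constant specification (Theorem \ref{thm:failure}). No normality condition is imposed.
\item A formula without constants is realizable if and only if one of finitely many \emph{stratifications} of it is valid in Kripke models with a descending chain of accessibility relations (Theorem \ref{thm:criterion}). This is decidable for each of the 24 logics (Theorem \ref{thm:decidable}).
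\item A theorem of \MLJL{} without constants is realizable if no box occurs in the scope of a term. For \SLP, \SLPN{} and several other logics, one boxed formula may occur in the scope of terms (Theorem \ref{thm:positive}). The counterexample has two such formulas, so this bound is exact.
\item If constants may occur in the formula, and the constant specification reserves a constant for each of four standard schemes, then realizability of theorems of \SLP{} in \LP{} is undecidable (Theorem \ref{thm:undecidable}).
\end{enumerate}
In items 2--4 the constant specification is assumed to be axiomatically appropriate and closed under substitution. Items 2 and 3 therefore cover the total constant specification. Item 4 does not.

The reason for the failure is as follows. A term is sensitive to the syntax of the formula it justifies, so the application axiom can force two occurrences of a box to receive the same term. Our counterexample forces this on the two sides of $\Box P\leftrightarrow\Box\neg\neg P$. But for $a:P\leftrightarrow b:\neg\neg P$ to be provable, each of the terms $a,b$ would have to be a proper subterm of the other.

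The closest earlier idea is due to Wang \cite{W14}. He labeled boxes with numbers and showed that some Hilbert-style \emph{proofs} in {\sf S4} cannot be realized, because their boxes depend on each other in a circle. In {\sf S4} the same theorem always has another proof without a circle, and in our example it does not. We also use the canonical model approach to realization \cite{F05} and Fitting's device of substituting $z+r$ for a variable $z$ \cite{F09}.

Section \ref{sec:logics} fixes the logics. Section \ref{sec:models} introduces graded models, and Section \ref{sec:completeness} uses them to characterize realizability. Section \ref{sec:decidability} proves decidability. Section \ref{sec:realization} contains the counterexample and the positive result, and Section \ref{sec:undecidability} treats formulas with constants.

\section{Justification and modal-justification logics}\label{sec:logics}

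\subsection{Justification logics}

We use the systems of \cite{G14}. Terms are built from justification variables and constants by $\cdot$ and $+$, and by those of the unary operations $!$, $?$, $\bar?$ that occur in the axioms of the logic. Formulas are given by
\[A::=P\mid\bot\mid\neg A\mid A\wedge A\mid A\vee A\mid A\to A\mid t:A.\]
All these connectives are primitive. Implication associates to the right, and $\cdot$ to the left. A formula $t:A$ is an \emph{assertion}.

The axioms of the logic {\sf J} are the classical tautologies (or any complete set of schemes for them) and
\begin{description}
\item[Sum.] $s:A\to(s+t):A$ and $t:A\to(s+t):A$,
\item[jK.] $s:(A\to B)\to(t:A\to(s\cdot t):B)$.
\end{description}
The further axioms are
\[\begin{array}{ll@{\qquad}ll}
\textbf{jT.}& t:A\to A, & \textbf{j4.}& t:A\to{!t}:t:A,\\
\textbf{jD.}& t:\bot\to\bot, & \textbf{j5.}& \neg t:A\to{?t}:\neg t:A,\\
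&& \textbf{jB.}& \neg A\to\bar?t:\neg t:A.
\end{array}\]
Adding to {\sf J} at most one of {\bf jT}, {\bf jD} and any subset of {\bf j4}, {\bf j5}, {\bf jB} gives 24 logics. Throughout, \JL{} is any one of them. The logic \LP{} has {\bf jT} and {\bf j4}, and {\sf JT45} has {\bf j5} as well.

A \emph{constant specification} \CS{} is a set of formulas $c_n:\cdots:c_1:A$, where $n\geq1$, the $c_i$ are constants and $A$ is an axiom. It must be closed under deleting the first constant when $n>1$, and in the presence of {\bf j4} only $n=1$ is used. The logic $\JL_\CS$ is the closure of the axioms and \CS{} under modus ponens. Without a subscript, \JL{} has the \emph{total} constant specification, which consists of all such formulas.

A constant specification is \emph{axiomatically appropriate} if for every axiom $A$, and in the absence of {\bf j4} also for every $A\in\CS$, it contains some $c:A$. We call it \emph{adequate} if it is axiomatically appropriate and closed under substitution of terms for variables. The total constant specification is adequate, and so is every axiomatically appropriate schematic one. The next lemma is standard (see \cite{A01,G14}).

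\begin{lemma}\label{lem:standard}
Let \CS{} be adequate and $\JL_\CS\vdash A$.
\begin{enumerate}
\item (Substitution) $\JL_\CS\vdash A\theta$ for every substitution $\theta$ of terms for variables.
\item (Internalization) $\JL_\CS\vdash g:A$ for some term $g$ without variables.
\end{enumerate}
\end{lemma}

\subsection{Modal-justification logics}

Call a binary relation a \emph{\JL-relation} if it is reflexive, serial, transitive, Euclidean or symmetric whenever \JL{} contains {\bf jT}, {\bf jD}, {\bf j4}, {\bf j5} or {\bf jB}, respectively. Let \ML{} be the normal modal logic of the frames whose relation is a \JL-relation.

\emph{Mixed formulas} are built with $\Box$ in addition to the connectives of \JL. The logic \MLJL{} has the axioms and rules of \ML{} and \JL{} for mixed formulas, together with the \emph{connection axiom} $t:A\to\Box A$. Its constant specifications range over all its axioms. The weakest of these logics is {\sf KJ}, and the one belonging to \LP{} is \SLP. The logic \SLPN{} is \SLP{} with the axiom $\neg t:A\to\Box\neg t:A$.

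\begin{definition}
A realization of a mixed formula $F$ is a \JL-formula obtained from $F$ by replacing each occurrence of $\Box$ by ``$t:$'' for some term $t$. Different occurrences may receive different terms. The formula $F$ is realizable in $\JL_\CS$ if some realization of $F$ is a theorem of $\JL_\CS$.
\end{definition}

A formula is \emph{constant-free} if it contains no justification constant. The terms that realize its boxes may still contain constants.

\section{Graded models}\label{sec:models}

Set aside justification variables $z_1,z_2,\ldots$, called \emph{level variables}. We assume that they do not occur in the formula to be realized. The \emph{level} $\ell(t)$ of a term $t$ is the largest $i$ such that $z_i$ occurs in $t$, and is $0$ if there is no such $i$. Informally, $z_i$ stands for a sufficiently large sum of terms of lower level.

\begin{definition}
A constant-free \JL-formula $G$ is stratified if, in each of its subformulas $t:A$, the term $t$ is a level variable or has level $0$. For such $G$:
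\begin{enumerate}
\item $T(G)$ is the set of subterms of the terms of level $0$ in $G$.
\item $Y(G)$ is the set of subformulas of those $A$ for which $G$ has a subformula $t:A$ with $t\in T(G)$.
\item The atoms of $G$ are the propositional variables, the assertions $t:A$ with $t\in T(G)$ and $A\in Y(G)$, and the subformulas of $G$ of the form $z_i:A$.
\end{enumerate}
The level of an atom $t:A$ is $\ell(t)$.
\end{definition}

Every subformula of $G$ is a Boolean combination of atoms. Given relations $R_0,R_1,\ldots$, we say that $[i]A$ holds at $w$ if $A$ holds at every $v$ with $wR_iv$.

\begin{definition}\label{def:graded}
A graded model for a stratified formula $G$ consists of a nonempty set $W$, relations $R_0,R_1,\ldots$ on $W$, and a truth value for each atom at each world. The forcing relation $\Vdash$ is extended classically to Boolean combinations of atoms. We require:
\begin{description}
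\item[G1.] Each $R_i$ is a \JL-relation, and $R_0\supseteq R_1\supseteq\cdots$.
\end{description}
The following must hold at every world, where $t:A$ is any atom and $i$ is its level:
\begin{description}
\item[G2.] $t:A\to[i]A$.
\item[G3.] $t:A\to[i]\,t:A$ if \JL{} contains {\bf j4}, and $\neg t:A\to[i]\neg t:A$ if \JL{} contains {\bf j5}.
\item[G4.] $[i-1]A\to t:A$ if $i\geq1$.
\item[G5.] Every instance of {\bf Sum}, of {\bf jK}, and of those of {\bf j4}, {\bf j5}, {\bf jB} that belong to \JL, provided that the instance is a Boolean combination of atoms.
\end{description}
The formula $G$ is valid if it holds at every world of every graded model for $G$.
\end{definition}

By G2 and G4, the atom $z_i:A$ lies between $[i-1]A$ and $[i]A$. The last assertion of an instance in G5 has a compound term, which must belong to $T(G)$. So G5 consists of finitely many formulas, each a Boolean combination of atoms of level $0$ and members of $Y(G)$.

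\section{Soundness and completeness}\label{sec:completeness}

\subsection{Soundness}

We first show that one graded countermodel refutes every way of filling in the level variables that respects their order.

\begin{lemma}[Soundness]\label{lem:sound}
Let $G$ be stratified, with level variables among $z_1,\ldots,z_m$. Let $s_1,\ldots,s_m$ be distinct terms outside $T(G)$, listed by non-decreasing length. If $\JL\vdash G[s_1/z_1,\ldots,s_m/z_m]$, then $G$ is valid.
\end{lemma}

\begin{proof}
Take a graded model for $G$, and write $T=T(G)$ and $Y=Y(G)$. The substitution fixes the terms in $T$ and sends the level variables to distinct terms outside $T$. Hence it is injective on Boolean combinations of atoms, and we may rename $z_i$ to $s_i$ in $G$, in $Y$ and in the atoms. Conditions G2--G4 then hold with $s_i:A$ as an atom of level $i$. Condition G5 holds for the instances whose last assertion has its term in $T$. We extend $\Vdash$ to all \JL-formulas so that all theorems of \JL{} hold everywhere.

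For a term $u$, let $\lambda(u)$ be the largest $i$ such that $s_i$ is a subterm of $u$. Let $\lambda^-(u)$ be the largest value of $\lambda$ on a proper subterm of $u$. In both cases the default value is $0$. Then $\lambda^-(u)\leq\lambda(u)$, and $\lambda(u)=0$ for $u\in T$. By the ordering of the $s_i$, we also have $\lambda^-(s_i)<\lambda(s_i)=i$.

Call $u:A$ \emph{blocked} if it is not an atom, $u\in T$, and $A$ is an implication. By recursion on formulas, we let atoms keep their values and make blocked assertions false everywhere. For all other assertions we put
\[w\Vdash u:A\quad\text{iff}\quad w\Vdash[\lambda^-(u)]A.\]
The following hold at every world, for all $u$ and $A$.
\begin{enumerate}
\item[(a)] $u:A\to[\lambda(u)]A$.
\item[(b)] $u:A\to[\lambda(u)]\,u:A$ if \JL{} contains {\bf j4}, and $\neg u:A\to[\lambda(u)]\neg u:A$ if \JL{} contains {\bf j5}.
\item[(c)] $[\lambda^-(u)]A\to u:A$, unless $u\in T$ and $u:A$ is an atom or blocked.
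\end{enumerate}
For atoms, (a) and (b) are G2 and G3, and (c) follows from G4 and $\lambda^-(s_i)\leq i-1$. For blocked assertions there is nothing to prove. For the others, (c) holds by definition and (a) follows from $R_{\lambda(u)}\subseteq R_{\lambda^-(u)}$. Clause (b) follows from this inclusion and the transitivity or Euclideanness of $R_{\lambda^-(u)}$.

Axioms {\bf jT} and {\bf jD} follow from (a) and G1. Consider an instance of {\bf Sum}, {\bf jK}, {\bf j4}, {\bf j5} or {\bf jB} with last assertion $t:C$, and suppose that its antecedents hold at $w$. Then $w\Vdash[\lambda^-(t)]C$. This follows from (a) for {\bf Sum} and {\bf jK}, from (b) for {\bf j4} and {\bf j5}, and from (a) and symmetry for {\bf jB}. So (c) gives $w\Vdash t:C$, except when $t\in T$ and $t:C$ is an atom or blocked. In that situation there are three cases.
\begin{itemize}
\item The axiom is {\bf jK}, with $t=u\cdot u'$ and antecedents $u:(B\to C)$ and $u':B$. The first antecedent is true, so it is not blocked. Hence $B\to C\in Y$, all three assertions are atoms, and G5 applies.
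\item The axiom is not {\bf jK}, and $t:C$ is an atom. Then $C\in Y$, the instance is a Boolean combination of atoms, and G5 applies.
\item The axiom is not {\bf jK}, and $t:C$ is blocked. Then $C$ is an implication outside $Y$. So the axiom is {\bf Sum} and its antecedent is blocked, contrary to our supposition.
\end{itemize}
Finally, no constant $c$ belongs to $T$. By (c), if $A$ holds everywhere then so does $c:A$. Thus the total constant specification holds everywhere, and therefore all theorems of \JL{} do. \qe
\end{proof}

\subsection{Completeness}

In this subsection \CS{} is adequate. Let $\JL^<$ be the least set of \JL-formulas that contains the theorems of $\JL_\CS$ and is closed under modus ponens and the rule
\[\frac{B_1\to\cdots\to B_n\to A}{u_1:B_1\to\cdots\to u_n:B_n\to z_i:A}\;(N)\]
where $n\geq0$, $i\geq1$, and $\ell(u_k)<i$ for all $k$. The formulas here need not be stratified.

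\begin{lemma}\label{lem:eliminate}
If $A\in\JL^<$, then $\JL_\CS\vdash A\theta$ for some substitution $\theta$ of terms for level variables.
\end{lemma}

\begin{proof}
The \emph{summands} of a term are the term itself and, if it is $s+t$, the summands of $s$ and of $t$. If $r$ is a summand of $t$, then $r:A\to t:A$ is provable by {\bf Sum}. Call $\theta$ \emph{good} if, for all $i$, the variable $z_i$ is a summand of $z_i\theta$ and $\ell(z_i\theta)\leq i$. The identity is good, and a good substitution does not raise levels.

We show, by induction on the length of a derivation in $\JL^<$, that some good $\theta$ turns all its lines into theorems of $\JL_\CS$. Let $\theta$ work for all lines but the last. If the last line is a theorem of $\JL_\CS$ or comes from modus ponens, then $\theta$ still works.

Suppose that it comes from $(N)$. Internalize the $\theta$-instance of the premise by a term $g$ without variables, and put $r=g\cdot u_1\theta\cdots u_n\theta$. Then $\ell(r)<i$, and by {\bf jK}
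\begin{equation}\label{eq:lift}
\JL_\CS\vdash u_1\theta:B_1\theta\to\cdots\to u_n\theta:B_n\theta\to r:A\theta.
\end{equation}
Let $\rho$ substitute $z_i+r$ for $z_i$. Then $r\rho=r$, the composite $\theta\rho$ is good, and $r$ is a summand of $z_i\theta\rho$. Applying $\rho$ to (\ref{eq:lift}) and then using {\bf Sum}, we obtain the $\theta\rho$-instance of the last line. The earlier lines remain theorems by Lemma \ref{lem:standard}. \qe
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
Every valid stratified formula belongs to $\JL^<$.
\end{lemma}

\begin{proof}
Suppose that $G\notin\JL^<$. Call a set of formulas consistent if no finite conjunction of its members has its negation in $\JL^<$. Let $W$ be the set of maximal consistent sets; one of them contains $\neg G$. Put
\[w^i=\{A\mid u:A\in w\text{ for some $u$ with }\ell(u)\leq i\},\qquad wR_iv\ \text{ iff }\ w^i\subseteq v.\]
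Let an atom be true at $w$ if it belongs to $w$. A Boolean combination of atoms is then true at $w$ exactly when it belongs to $w$. It remains to check that this is a graded model.

Conditions G2 and G5 and the inclusions in G1 are immediate, as is reflexivity under {\bf jT}. If $w^i\cup\{\neg A\}$ is inconsistent, then $z_{i+1}:A\in w$ by $(N)$. This gives G4. With $A=\bot$ it also gives seriality under {\bf jD}.

For the remaining conditions, let $wR_iv$ and $\ell(u)\leq i$. The unary operations do not change levels.
\begin{itemize}
\item Under {\bf j4}, $u:A\in w$ implies ${!u}:u:A\in w$, and so $u:A\in v$. This gives transitivity and the first half of G3.
\item Under {\bf j5}, $\neg u:A\in w$ implies $\neg u:A\in v$ in the same way. This gives the second half of G3. It also shows $v^i\subseteq w^i$, so $R_i$ is Euclidean.
\item Under {\bf jB}, $A\notin w$ implies $\bar?u:\neg u:A\in w$, and so $u:A\notin v$. Hence $v^i\subseteq w$, and $R_i$ is symmetric. \qe
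\end{itemize}
\end{proof}

\subsection{The realizability criterion}

Let $F$ be a constant-free mixed formula with $n$ occurrences of $\Box$, and let $T(F)$ be the set of subterms of its terms. A \emph{stratification} of $F$ is a realization that uses only terms from $T(F)\cup\{z_1,\ldots,z_n\}$. There are finitely many stratifications. Each is a stratified formula $G$ with $T(G)=T(F)$.

\begin{theorem}[Realizability Criterion]\label{thm:criterion}
Let \JL{} be any of the 24 logics, let \CS{} be adequate, and let $F$ be a constant-free mixed formula. The following are equivalent.
\begin{enumerate}
\item $F$ is realizable in $\JL_\CS$.
\item $F$ is realizable in \JL.
\item Some stratification of $F$ is valid.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 1 implies 2. Assume 2, and take a provable realization. List the distinct realizing terms outside $T(F)$ as $s_1,\ldots,s_m$, by non-decreasing length. Give $z_i$ to the boxes realized by $s_i$, and let the other boxes keep their realizing terms. The resulting stratification is valid by Lemma \ref{lem:sound}.

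Assume 3, and let $G$ be a valid stratification. By Lemmas \ref{lem:complete} and \ref{lem:eliminate}, some $G\theta$ is a theorem of $\JL_\CS$. Since $\theta$ acts only on level variables, $G\theta$ is a realization of $F$. \qe
\end{proof}

\section{Decidability for constant-free formulas}\label{sec:decidability}

We reduce validity to propositional dynamic logic with converse, whose satisfiability problem is decidable \cite{FL79,V85}. Expressing frame conditions by regular programs is a known technique; compare \cite{DN05}.

\begin{theorem}\label{thm:decidable}
For each of the 24 logics \JL{} and each adequate \CS, it is decidable whether a constant-free mixed formula is realizable in $\JL_\CS$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:criterion}, it suffices to decide whether a stratified formula $G$ is valid. Let $m$ be the largest level in $G$. Only $R_0,\ldots,R_m$ matter, since we can put $R_i=R_m$ for $i>m$.

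For a relation $S$, write $S^{-1}$ for its converse and $\bar S=S\cup S^{-1}$. Define $cl(S)$ by the following table, after first adding the identity to $S$ if \JL{} contains {\bf jT}.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
~Axioms among {\bf j4}, {\bf j5}, {\bf jB}~ & ~$cl(S)$\\\hline
~none & ~$S$\\
~{\bf jB} only & ~$\bar S$\\
~{\bf j4} only & ~$S^*;S$\\
~{\bf j5} only & ~$S\cup(S^{-1};\bar S^*;S)$~\\
~{\bf j4} and {\bf j5} only & ~$\bar S^*;S$\\
~{\bf jB} and at least one other & ~$\bar S^*;\bar S$\\\hline
\end{tabular}
\end{center}
These are the usual closures: $cl(S)$ is the least relation that contains $S$ and has the properties of a \JL-relation other than seriality. (For minimality in the Euclidean case, recall that in a connected Euclidean frame all worlds with a predecessor are related to each other.)

Take atomic programs $e_0,\ldots,e_m$, and define
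\[\rho_m=cl(e_m),\qquad \rho_i=cl(e_i\cup\rho_{i+1})\quad(i<m).\]
Regard the atoms of $G$ as propositional variables, and read $[i]$ as $[\rho_i]$. Let $\Theta$ be the conjunction of the finitely many formulas in G2--G5, together with $\langle\rho_m\rangle\top$ if \JL{} contains {\bf jD}. We claim that $G$ is not valid if and only if
\[\neg G\wedge[(\bar e_0\cup\cdots\cup\bar e_m)^*]\Theta\]
is satisfiable.

Given a graded countermodel, interpret $e_i$ by $R_i$. Then $\rho_i$ denotes $R_i$, by downward induction on $i$, and the formula is satisfied. Conversely, suppose that the formula holds at a world. Restrict the model to the worlds reachable from it by the $\bar e_i$, and let $R_i$ be the relation denoted by $\rho_i$. This is a graded countermodel for $G$. \qe
\end{proof}

\section{Realization of modal-justification logics}\label{sec:realization}

\subsection{A theorem without a realization}

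Let $P,Q$ be propositional variables, and let $x,y_1,y_2,y_3$ be justification variables. Put
\[B=\neg\neg P,\qquad D=\Box P\to\Box B,\qquad D'=\Box B\to\Box P,\]
\[t_1=(x\cdot y_1)\cdot y_2,\qquad t_2=y_1\cdot(y_2\cdot(y_1\cdot y_3)).\]
Let $U$ be the formula
\[x:(D\to D'\to Q)\;\to\;\Big(\Box Q\wedge\big((y_1:D\wedge y_2:D'\wedge y_3:\Box P)\to(t_1:Q\wedge t_2:\Box B)\big)\Big).\]

\begin{theorem}[Failure of Realization]\label{thm:failure}
The formula $U$ is a theorem of ${\sf KJ}_\emptyset$, and hence of every \MLJL{} and of \SLPN. It is not realizable in $\JL_\CS$ for any of the 24 logics \JL{} and any constant specification \CS.
\end{theorem}

\begin{proof}
The formulas $D$ and $D'$ are theorems of {\sf K}. So {\sf K} proves $\Box(D\to D'\to Q)\to\Box Q$, and the connection axiom yields the first conjunct. The second conjunct follows by five uses of {\bf jK}.

Since $\JL_\CS\subseteq\JL$, it suffices by Theorem \ref{thm:criterion} to show that no stratification of $U$ is valid. Suppose that $G$ is a valid one. Its hypotheses on $x,y_1,y_2,y_3$ assert that these variables justify, respectively, formulas of the forms
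\begin{equation}\label{eq:hyp}
D_1\to D_1'\to Q,\qquad a:P\to b:B,\qquad b':B\to a':P,\qquad a_0:P.
\end{equation}
Here $D_1$ and $D_1'$ are realizations of $D$ and $D'$. We use two models. Their relations are equivalence relations, and hence \JL-relations for every \JL. As $T(G)$ contains only variables and applications, G5 concerns only {\bf jK}.

\emph{Step 1: the boxes are identified.} For each of the four variables, let its set $\E$ consist of $P$, $B$ and its formula in (\ref{eq:hyp}). For $s\cdot t\in T(G)$ put
\[\E(s\cdot t)=\{P,B\}\cup\{C\mid C'\to C\in\E(s)\text{ for some }C'\in\E(t)\}.\]
Take one reflexive world at which $P$ and $Q$ are true. Let an atom $t:C$ of level $0$ be true if $C\in\E(t)$, and let an atom $z_i:C$ be true if $C$ is true.

All atoms $u:P$ and $u:B$ are true, so the formulas in (\ref{eq:hyp}) are true. Hence all members of all the sets $\E(t)$ are true, which gives G2. The other conditions are immediate.

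As $G$ and its four hypotheses are true in this model, both $\E(t_1)$ and $\E(t_2)$ contain a formula other than $P$ and $B$. Neither $P$ nor $B$ is an implication, or the antecedent of an implication occurring in (\ref{eq:hyp}). Therefore the condition on $t_1$ forces
\[D_1=(a:P\to b:B),\qquad D_1'=(b':B\to a':P).\]
The three applications in $t_2$ force, in turn, $a_0=a$, $b'=b$ and $a'=a$. Thus $D_1$ and $D_1'$ are the two implications between the distinct atoms $a:P$ and $b:B$.

\emph{Step 2: one implication fails.} Let $p$ be the one of these two atoms with the larger level, chosen arbitrarily in case of a tie. Let $k$ be its level, and let $p'$ be the other atom. Take $W=\{0,1\}$. Let $R_i$ be $W\times W$ for $i<k$, and the identity for $i\geq k$. Let $P$ be true only at $0$, and $Q$ only at $1$. Let $p'$ be false at both worlds. By recursion on formulas, let every other atom $t:C$ be true exactly where $[\ell(t)]C$ is true.

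Conditions G1--G3 are clear, as is G4 for the atoms other than $p'$. If $p'$ has level $j\geq1$, then $j-1<k$. So $[j-1]P$ and $[j-1]B$ are false everywhere, and G4 holds for $p'$. An instance of {\bf jK} in G5 could fail only if its last assertion were $p'$. This does not occur, because no implication in $Y(G)$ has $P$ or $B$ as its consequent. So we have a graded model.

At world $0$, the atom $p$ is true and $p'$ is false, so one of $D_1,D_1'$ is false. At world $1$, $Q$ is true. Hence $D_1\to D_1'\to Q$ holds at both worlds, and the antecedent of $G$ holds at $0$. But the assertion that realizes $\Box Q$ is false at $0$, by G2. So $G$ is false at $0$, a contradiction. \qe
\end{proof}

\begin{remark}
It does not help to ask only that the realization be provable in \MLJL. In the proof of Lemma \ref{lem:sound} we may admit mixed formulas and interpret $\Box$ by $R_m$. The modal axioms then hold by G1, and the connection axiom holds by (a). For $\JL={\sf JT45}$, the additional axiom of \SLPN{} holds by (b). So no realization of $U$ is a theorem of \SLP{} or \SLPN{} either.
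\end{remark}

\subsection{Theorems that have a realization}

An occurrence of $\Box$ is \emph{covered} if it lies inside an assertion $t:A$, and \emph{free} otherwise. A \emph{covered formula} of $F$ is a formula $\Box B$ that has an occurrence in $F$ whose initial box is covered. The formula $U$ has exactly two covered formulas, $\Box P$ and $\Box\neg\neg P$. Free occurrences are positive or negative in the usual sense.

\begin{theorem}[Realization]\label{thm:positive}
Let $F$ be a constant-free theorem of \MLJL, or let $\JL={\sf JT45}$ and let $F$ be a constant-free theorem of \SLPN. Suppose that one of the following holds.
\begin{enumerate}
\item $F$ has no covered formula.
\item $F$ has exactly one covered formula, and \JL{} either contains {\bf jT} or contains neither {\bf jB} nor {\bf j5}.
\end{enumerate}
Then $F$ is realizable in $\JL_\CS$ for every adequate \CS. Moreover, the negative free boxes can be realized by distinct variables.
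\end{theorem}

\begin{proof}
Form $G$ from $F$ by giving $z_1$ to the covered boxes, $z_2$ to the positive free boxes, and distinct fresh variables of level $0$ to the negative free boxes. By Lemmas \ref{lem:complete} and \ref{lem:eliminate}, it suffices to show that $G$ is valid. Let $\M$ be a graded model for $G$.

\emph{A relation for $\Box$.} We choose a \JL-relation $R$ with $R_1\subseteq R\subseteq R_0$. In case 1, take $R=R_1$. In case 2, let $\Box B$ be the covered formula. Then $B$ contains no box. Put $p=z_1:B$. We want in addition
\begin{equation}\label{eq:exact}
w\Vdash p\quad\text{iff}\quad v\Vdash B\text{ for all $v$ with }wRv.
\end{equation}

If \JL{} contains neither {\bf jB} nor {\bf j5}, let $wRv$ mean that $wR_1v$, or that $wR_0v$ and $w\nVdash p$. Reflexivity and seriality are inherited from $R_1$. Under {\bf j4} the relation is transitive, because $p$ is preserved along $R_1$ by G3.

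Otherwise \JL{} contains {\bf jT} and one of {\bf jB}, {\bf j5}. Let $wRv$ mean that $wR_1v$, or that $wR_0v$ and $p$ is false at both $w$ and $v$. This relation is reflexive and symmetric. If \JL{} contains {\bf j4} or {\bf j5}, then $R_0$ and $R_1$ are equivalence relations and $p$ is constant on $R_1$-classes. So $R$ is then an equivalence relation too.

For both definitions, (\ref{eq:exact}) holds from left to right by G2. If $w\nVdash p$, then G4 gives a world $v$ with $wR_0v$ and $v\nVdash B$. Under {\bf jT} we also have $v\nVdash p$. So $wRv$ in either case, which proves (\ref{eq:exact}).

\emph{A model of $F$.} For a mixed formula $A$, let $A^\natural$ be the result of giving $z_1$ to all its boxes. We define a model $\M'$ for $F^\natural$ on the worlds of $\M$, with all relations equal to $R$. The atoms of $F^\natural$ of level $0$ are atoms of $G$. They and the propositional variables keep their values. An atom $z_1:A$ is true where $A$ holds at all $R$-successors.

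By (\ref{eq:exact}), or trivially in case 1, the members of $Y(F^\natural)$ have the same values in $\M$ and $\M'$. Since $R\subseteq R_0$, the model $\M'$ inherits G5, and also G2 and G3 at level $0$. The conditions at level $1$ hold because $R$ is a \JL-relation. So $\M'$ is a graded model for $F^\natural$.

Extend $\M'$ to all \JL-formulas as in the proof of Lemma \ref{lem:sound}, with $m=1$ and $s_1=z_1$. Then $z_1$ acts on all formulas as the box of $R$. Consider the set of mixed formulas $A$ such that $A^\natural$ holds everywhere in $\M'$. It contains the axioms of \JL{} and \ML. It contains the connection axiom by (a), and for {\sf JT45} the additional axiom of \SLPN{} by (b). It is closed under modus ponens and necessitation, and under prefixing a constant by (c). Hence it contains $F$.

\emph{Transfer to $G$.} Let $A$ be an occurrence of a subformula of $F$ that is not in the scope of a term, and let $A^G$ be the corresponding part of $G$. We claim that, at every world $w$,
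\[(\M',w)\Vdash A^\natural\ \text{ implies }\ (\M,w)\Vdash A^G\]
if the occurrence is positive, and that the converse holds if it is negative.

The proof is by induction on $A$. For a propositional variable or an assertion, $A^\natural$ and $A^G$ are the same atom, with the same value in both models. The Boolean cases are immediate. For a positive box, use $R_1\subseteq R$ and G4 for $z_2$. For a negative box, use G2 at level $0$ and $R\subseteq R_0$. Taking $A=F$, we see that $G$ holds everywhere in $\M$. \qe
\end{proof}

For formulas without terms, this is the known normal Realization Theorem for the 24 logics \cite{GK12,G14}.

\section{Undecidability for formulas with constants}\label{sec:undecidability}

In this section $\JL=\LP$.

\begin{definition}
An adequate constant specification \CS{} is separating if there are constants $c_K,c_S,c_A,c_T$ for which the sets $\{A\mid c:A\in\CS\}$ consist exactly of the instances of, respectively,
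\[A\to B\to A,\qquad (A\to B\to C)\to(A\to B)\to A\to C,\qquad \textbf{jK},\qquad \textbf{jT}.\]
\end{definition}

For example, take an axiomatization by finitely many schemes that includes the two propositional ones above, and give each scheme its own constant. This is a schematically injective specification in the sense of \cite{Mi07}, and it is separating. From now on \CS{} is separating.

\subsection{Preliminaries}

We use the one-world models of Mkrtychev \cite{Mk97}. Let $\E$ assign a set of formulas to each term. Given truth values for the propositional variables, declare $t:A$ true if $A\in\E(t)$ and $A$ is true. Call $\E$ \emph{closed} if
\begin{itemize}
\item $c:A\in\CS$ implies $A\in\E(c)$;
\item $A\to B\in\E(s)$ and $A\in\E(t)$ imply $B\in\E(s\cdot t)$;
\item $\E(s)\cup\E(t)\subseteq\E(s+t)$;
\item $A\in\E(t)$ implies $t:A\in\E(!t)$.
\end{itemize}
Axiom {\bf jT} is always true, and each of the last three conditions makes the corresponding axiom true. So all theorems of $\LP_\CS$ are true when $\E$ is closed.

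Let $T$ be a set of terms closed under subterms, with some initial formulas assigned to its members. The function \emph{generated over $T$} takes on $T$ the least values that contain the initial formulas and satisfy the conditions above. It assigns the set of all formulas to every other term. This function is closed.

The next lemma is a known disjunction property \cite{Kr06}.

\begin{lemma}\label{lem:dp}
If $\LP_\CS\vdash s:A\vee t:B$, then $\LP_\CS\vdash A$ or $\LP_\CS\vdash B$.
\end{lemma}

\begin{proof}
The function $\E(u)=\{C\mid\LP_\CS\vdash u:C\}$ is closed. So $A\in\E(s)$ or $B\in\E(t)$. Now apply {\bf jT}. \qe
\end{proof}

We also need Hindley's converse principal type theorem \cite{H69}: \emph{every theorem $\varphi$ of intuitionistic implicational logic is the principal type of some combinator built from {\bf K} and {\bf S}.} In our notation, there is a term $e_\varphi$, built from $c_K$ and $c_S$ by application, whose generated set (with no initial formulas on its subterms) consists exactly of the substitution instances of $\varphi$. Principal types are computable, so $e_\varphi$ can be found effectively.

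\subsection{The reduction}

Let $(g_1,h_1),\ldots,(g_n,h_n)$, with $n\geq1$, be an instance of Post's correspondence problem over $\{0,1\}$. A solution is a nonempty sequence $i_1,\ldots,i_k$ with $g_{i_1}\cdots g_{i_k}=h_{i_1}\cdots h_{i_k}$. Solvability is undecidable \cite{P46}, and in fact $\Sigma^0_1$-complete.

Let letters act on formulas by
\[0(X)=X\to X,\qquad 1(X)=(X\to X)\to X,\]
and let words act by composition. The two maps are injective, have disjoint ranges, and increase length. Hence $g(X)=h(X)$ if and only if $g=h$. Put
\[\langle X,Y\rangle=(X\to Y)\to(X\to Y),\qquad \Acc(X)=X\to(X\to X),\qquad H=\Acc(P).\]
No formula has both the forms $\langle X,Y\rangle$ and $\Acc(Z)$. Let $\Cl$ be the least set that contains all \emph{start formulas} $\langle g_i(X),h_i(X)\rangle$ and is closed under the rules
\begin{equation}\label{eq:rules}
\frac{\langle X,Y\rangle}{\langle g_i(X),h_i(Y)\rangle}\quad(1\leq i\leq n),\qquad\qquad \frac{\langle X,X\rangle}{\Acc(Y)}.
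\end{equation}
Then $H\in\Cl$ if and only if the instance has a solution.

We now build a term that carries out these rules. Regard $X,Y$ as propositional variables, and let $p_1,\ldots,p_6$ be further ones. For each $i$ take the term $e_\chi$ with $\chi=p_1\to\langle g_i(X),h_i(X)\rangle$. For each rule $\varphi/\psi$ in (\ref{eq:rules}) take the term $e_\chi\cdot c_T\cdot c_A\cdot c_A\cdot x$ with
\[\chi=(p_1\to\varphi)\to(p_2\to p_1\to p_3)\to(p_4\to p_5\to p_3)\to(p_5\to p_6)\to(p_1\to\psi).\]
Each $\chi$ is an intuitionistic theorem, because the start formulas and the formulas $\psi$ are. Let $\pi$ be the sum of all these terms.

\begin{lemma}\label{lem:pi}
Let $s$ be any term. Let $\E$ be generated over the subterms of $\pi$ from the single initial formula $s:H\to Q$, assigned to $x$. Then $\E(\pi)$ consists exactly of
\begin{enumerate}
\item the formulas $A\to C$, where $C$ is a start formula and $A$ is arbitrary;
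\item the formulas $s:C\to C'$, where $C/C'$ is an instance of a rule in (\ref{eq:rules}).
\end{enumerate}
Moreover, $\LP_\CS\vdash x:(s:H\to Q)\to\pi:A$ for every $A\in\E(\pi)$.
\end{lemma}

\begin{proof}
The summands of the first kind give the formulas in 1. Consider the summand for a rule $\varphi/\psi$. Its set consists of the formulas $A_1\to C'$ for which there are an instance $C/C'$ of the rule and formulas $A_2,\ldots,A_6$ such that
\begin{itemize}
\item $A_1\to C$ is an instance of {\bf jT};
\item $A_2\to A_1\to A_3$ and $A_4\to A_5\to A_3$ are instances of {\bf jK};
\item $A_5\to A_6$ is $s:H\to Q$.
\end{itemize}
The first condition says that $A_1=u:C$ for some term $u$. By the other two, the term of the assertion $A_3$ has both the forms $r\cdot u$ and $r'\cdot s$. Hence $u=s$. Conversely, for $A_1=s:C$ the conditions are met by $A_2=x:(C\to Q)$, $A_4=x:(H\to Q)$ and $A_3=(x\cdot s):Q$.

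The last claim follows by induction on the subterms of $\pi$, using \CS, {\bf jK} and {\bf Sum}. \qe
\end{proof}

Let $t=x\cdot(c_A\cdot y_1\cdot y_2)$, and let $F$ be the mixed formula
\[x:(\Box H\to Q)\;\to\;\Big(Q\wedge\big((y_1:\pi:(P\to H)\wedge y_2:\Box P)\to t:Q\big)\Big).\]
It has two boxes. Write $F(s,r)$ for the realization that uses $s:H$ and $r:P$.

\begin{lemma}\label{lem:reduction}
$F$ is realizable in $\LP_\CS$ if and only if $H\in\Cl$.
\end{lemma}

\begin{proof}
Suppose that $H\in\Cl$. Put $s=\pi\cdot z_1$, and let $I$ be the assertion $x:(s:H\to Q)$. We show that $I\to s:C$ belongs to $\LP^<$ for every $C\in\Cl$, by induction on the generation of $\Cl$.

Let $C$ be a start formula. Rule $(N)$ gives $z_1:(P\to P)$, and Lemma \ref{lem:pi} gives $I\to\pi:((P\to P)\to C)$. Now apply {\bf jK}.

Let $C/C'$ be an instance of a rule, with $I\to s:C$ in $\LP^<$. Rule $(N)$ gives ${!x}:I\to z_1:s:C$, and so $I\to z_1:s:C$ by {\bf j4}. Lemma \ref{lem:pi} gives $I\to\pi:(s:C\to C')$. By {\bf jK} we obtain $I\to s:C'$.

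In particular we have $I\to s:H$, and so $I\to Q$ by {\bf jT}. The second conjunct of $F(s,z_1)$ follows from $I$ by {\bf jK}, because $c_A$ justifies $\pi:(P\to H)\to z_1:P\to s:H$. Thus $F(s,z_1)\in\LP^<$, and Lemma \ref{lem:eliminate} gives a provable realization of $F$.

\smallskip
Conversely, suppose that $\LP_\CS\vdash F(s,r)$. We first show that $s=\pi\cdot r$. Generate $\E$ over the subterms of $t$. As initial formulas assign $P$ to every subterm, and also assign
\[s:H\to Q\ \text{ to }x,\qquad \pi:(P\to H)\ \text{ to }y_1,\qquad r:P\ \text{ to }y_2.\]
Let $P$ and $Q$ be true. Then $r:P$ is true, whatever $r$ is. Also $\pi:(P\to H)$ is true, since the sum $\pi$ is not a subterm of $t$. So the three hypotheses of $F(s,r)$ are true, and therefore $Q\in\E(t)$. But
\[\E(x)=\{P,\ s:H\to Q\},\qquad \E(c_A\cdot y_1\cdot y_2)=\{P,\ (\pi\cdot r):H\}.\]
Hence $s=\pi\cdot r$.

Now take the function $\E$ of Lemma \ref{lem:pi}, and change its value at $s$ to $\Cl$. As $s$ is not a subterm of $\pi$, the only closure condition that can fail is the one for the application $\pi\cdot r$. Let $Q$ be false. We check that the axioms
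\[\pi:(A\to C')\to(r:A\to s:C')\]
are nevertheless true. If both antecedents are true, then $A$ and $C'$ are true and $A\to C'\in\E(\pi)$. By Lemma \ref{lem:pi}, either $C'$ is a start formula, or $A=s:C$ for some rule instance $C/C'$. In the second case $C\in\Cl$, because $A$ is true. In both cases $C'\in\Cl$, so $s:C'$ is true.

Thus all theorems of $\LP_\CS$ are true, including $F(s,r)$. Since $Q$ is false, $x:(s:H\to Q)$ is false. The formula $s:H\to Q$ belongs to $\E(x)$, so it is false itself. Hence $s:H$ is true, and $H\in\Cl$. \qe
\end{proof}

\begin{theorem}[Undecidability]\label{thm:undecidable}
Let \CS{} be a separating constant specification for \LP. No algorithm decides, given a theorem of $\SLP_\emptyset$, whether it is realizable in $\LP_\CS$. If \CS{} is recursively enumerable, the set of realizable theorems is $\Sigma^0_1$-complete.
\end{theorem}

\begin{proof}
Given an instance of the correspondence problem, compute $F$ and form $\Box F\vee\Box U$. This is a theorem of $\SLP_\emptyset$, because $U$ is.

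If $F$ is realizable, then so is the disjunction, by internalization. If the disjunction is realizable, then $F$ or $U$ is realizable by Lemma \ref{lem:dp}, and $U$ is excluded by Theorem \ref{thm:failure}. By Lemma \ref{lem:reduction}, the disjunction is therefore realizable exactly when the instance has a solution. The upper bound follows by enumerating proofs. \qe
\end{proof}

\section{Conclusion}

The Realization Theorem does not extend to any of the 24 modal-justification logics. For constant-free formulas and adequate constant specifications, realizability depends only on which boxes receive terms already present in the formula, and on how the terms of the other boxes are identified and ordered. Graded models express this condition, and it is decidable. A constant can also prescribe the internal form of a realizing term, and for separating specifications of \LP{} this makes the problem undecidable.

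Two questions remain open. Is realizability in \LP{} decidable for formulas with constants when the constant specification is total? That specification is not separating, and Lemma \ref{lem:pi} depends on separation. And what is the exact complexity of the problem for constant-free formulas?

\end{document}
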